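\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\AN}{\mathbb A}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}

\title[A short proof of output regulation]{A short proof of output
regulation by backstepping for a one-dimensional Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{regulator problem, Schr\"odinger equation, backstepping,
observer, admissible observation operator, Volterra operator}

\begin{document}

\begin{abstract}
Zhou and Weiss constructed an observer-based backstepping regulator for an
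anti-stable Schr\"odinger equation on an interval, whose regulated output is
given by an arbitrary admissible functional on $H^2(0,1)$. We give a short,
self-contained proof of their main theorem, after correcting three of their
formulas. The assumptions are that the exosystem matrix is diagonalizable with
imaginary spectrum, the regulator equations are solvable, and the two observer
matrices are Hurwitz. Then the closed-loop system has unique and bounded
solutions, the observer error decays exponentially, and the tracking error lies
in an exponentially weighted $L^2$ space. If the functional is bounded on
$L^2$, the tracking error also decays pointwise. The proof rests on one cosine
series estimate and one Volterra operator with a polynomial kernel. It uses no
eigenvalue asymptotics, no Riesz basis theorem and no feedback theory of
regular linear systems.
\end{abstract}

\maketitle

\section{Introduction and problem formulation}

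In the \emph{regulator problem}, a finite-dimensional exosystem produces a
reference and disturbances, and a controller must make an output of the plant
follow the reference while keeping all states bounded. The finite-dimensional
theory goes back to \cite{Dav,FW}. It was carried over to distributed parameter
systems in \cite{BLGS}, and to unbounded control and observation in
\cite{NGW,PP}. Deutscher \cite{Deu} solved the problem for parabolic equations
by backstepping, a method that had been used to stabilize the Schr\"odinger
equation in \cite{KGS}. Zhou and Weiss \cite{ZW} solved it for an anti-stable
Schr\"odinger equation with a general admissible output. Later work treats
robust and adaptive error feedback for Schr\"odinger equations \cite{LG,YWL}
and observer-based stabilization of abstract boundary control systems
\cite{FP}. Our subject is the main result of Zhou and Weiss,
\cite[Theorem~6.1]{ZW}, of which we know no proof besides the original one.

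The state space is $\HH=L^2[0,1]$, and $H^1,H^2$ are the Sobolev spaces on
$(0,1)$. All spaces are complex, $\top$ denotes transposition without
conjugation, and $z(t)=z(\cdot,t)$. Given $q>0$ and $h,g\in C[0,1]$, put
\[
 Lf=-if''+hf,\qquad \Gamma f=f'(0)+iqf(0).
\]
The plant is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
 z_t=Lz+g\,d_1,\qquad \Gamma z=d_2,\qquad z_x(1,t)=u(t),\\[1mm]
 y=C_ez,\qquad y_m(t)=z(1,t),
\end{array}\right.
\end{equation}
with control $u$, disturbances $d_1,d_2$, regulated output $y$ and measurement
$y_m$. We shall see in Sect.~3 that the operator
\[
 Af=-if'',\qquad D(A)=\{f\in H^2\mid \Gamma f=f'(1)=0\}
\]
generates a group $\TT$ on $\HH$. \textbf{Throughout, $C_e$ is a bounded linear
functional on $H^2$ that is admissible for $\TT$}, that is,
\begin{equation}\label{adm}
 \int_0^1|C_e\TT_tf|^2\dd t\le M\|f\|^2\qquad\forall f\in D(A).
\end{equation}
The letter $M$ denotes constants that may change from line to line. They do not
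depend on initial states, inputs or time.

The disturbances and the reference $r$ come from the \emph{exosystem}
\begin{equation}\label{exo}
\begin{gathered}
 \dot w=Sw,\qquad S=\operatorname{diag}(S_d,S_r),\qquad
 w=(w_d,w_r)\in\CC^{n_d}\times\CC^{n_r}=\CC^{n_w},\\
 d_1=p_1^\top w=q_{d_1}^\top w_d,\qquad d_2=p_2^\top w=q_{d_2}^\top w_d,\qquad
 r=p_r^\top w=q_r^\top w_r .
\end{gathered}
\end{equation}
\textbf{Throughout, $S$ is diagonalizable and its spectrum is imaginary.} In
particular $w$ is bounded. The controller sees only $y_m$ and $r$. For $\mu>0$,
let $L^2_{-\mu}$ be the space of functions on $[0,\infty)$ for which
$\|f\|_\mu=\|e^{\mu t}f\|_{L^2}$ is finite.

\textbf{Our aim} is to prove, as directly as possible, that the controller of
\cite{ZW} gives a closed-loop system with unique and bounded solutions, an
exponentially decaying observer error, and a tracking error $e_y=y-r$ in
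$L^2_{-\mu}$. This is Theorem~\ref{main}. As in \cite{ZW}, we assume that the
regulator equations have a solution and that two observer matrices are Hurwitz.
Unlike \cite{ZW}, we allow these matrices to have multiple or common
eigenvalues. Three formulas of \cite{ZW} need correction: a factor $i$ is
missing in the regulator equations, a sign is wrong in their solvability
condition, and feedthrough terms are missing in the expression for $y$. See
Remarks~\ref{misprints} and~\ref{feed}.

The controller and its reduction to a cascade of Neumann problems are taken from
\cite{ZW}. The difficulty is that \eqref{adm} concerns the open-loop group,
whereas $e_y$ must be estimated under different boundary conditions. To bridge
this, \cite{ZW} computes the eigenvalue asymptotics of $A$, applies Bari's
theorem and the Carleson measure criterion, proves that the plant is a regular
linear system, and invokes the perturbation and feedback theorems for such
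systems. A second Riesz basis argument treats the observer. We replace all of
this by two elementary facts.
\begin{itemize}
\item A functional that is bounded on the cosine basis maps solutions of the
damped Neumann problem to $L^2_{-\mu}$ signals (Lemma~\ref{neumann}).
\item Condition \eqref{adm} forces $C_e$ to be bounded on the cosine basis and
continuous in the $C^1$ norm (Proposition~\ref{output}).
\end{itemize}
A backstepping transformation moves the cosines by a bounded amount in $C^1$.
Hence the first fact applies directly to the transformed output.

Sect.~2 contains the cosine estimate and some facts about Volterra operators,
and Sect.~3 determines the structure of $C_e$. The state feedback is treated in
Sect.~4 and the observer in Sect.~5. The two are combined in Sect.~6. No result
of \cite{ZW} is used in the proofs.

\section{Some background on the Neumann problem and Volterra operators}

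We work with mild solutions, as does \cite{ZW}. Thus, a \emph{solution} of any
of our systems is a continuous state trajectory such that, for each
$\HH$-valued component $z$, the primitive $\int_0^tz$ belongs to
$C([0,\infty);H^2)$, and all equations and boundary conditions hold after
integration over $[0,t]$. Accordingly, for a bounded functional $\cC$ on $H^2$
and $y\in L^1_{loc}[0,\infty)$,
\begin{equation}\label{outdef}
 \cC z=y\qquad\text{means}\qquad
 \cC\int_0^tz(s)\dd s=\int_0^ty(s)\dd s\quad\forall t\ge0 .
\end{equation}
This is the pointwise value $\cC z(t)$ if the solution is classical or if $\cC$
is bounded on $\HH$. An operator that is an automorphism of both $\HH$ and $H^2$
commutes with time integration. So when we change variables by such an operator,
we may calculate as if the solutions took values in $H^2$.

Let $\AN f=-if''$ on $D(\AN)=\{f\in H^2\mid f'(0)=f'(1)=0\}$. This operator is
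skew-adjoint, and $\AN\phi_j=i\pi^2j^2\phi_j$ for the orthonormal basis
\[
 \phi_0=1,\qquad \phi_j(x)=\sqrt2\cos(j\pi x)\quad(j\ge1).
\]
We write $f_j=\langle f,\phi_j\rangle$. Recall that $f\in D(\AN)$ if and only if
$(j^2f_j)\in l^2$, and that the cosine series of $f$ then converges in $H^2$.

\begin{lemma}\label{neumann}
Let $0<\mu<c$ and $\eta\in L^2_{-\mu}$. For every initial state in $\HH$, the
problem
\begin{equation}\label{N}
 \theta_t=-i\theta_{xx}-c\theta,\qquad \theta_x(0,t)=0,\qquad
 \theta_x(1,t)=\eta(t)
\end{equation}
has a unique solution. If $\cC$ is a bounded functional on $H^2$ with
$\sup_j|\cC\phi_j|<\infty$, then $\cC\theta\in L^2_{-\mu}$ and
\begin{equation}\label{Nest}
 \sup_{t\ge0}e^{\mu t}\|\theta(t)\|+\|\cC\theta\|_\mu
 \le M\big(\|\theta(0)\|+\|\eta\|_\mu\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\nu_j=i\pi^2j^2-c$. Testing \eqref{N} against $\phi_j$ gives
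$\dot\theta_j=\nu_j\theta_j-i\phi_j(1)\eta$, that is,
\begin{equation}\label{modes}
 \theta_j(t)=e^{\nu_jt}\theta_j(0)-i\phi_j(1)\int_0^te^{\nu_js}\eta(t-s)\dd s .
\end{equation}
This proves uniqueness. We now define $\theta_j$ by \eqref{modes} and set
$\theta=\sum_j\theta_j\phi_j$ and $y_N=\sum_{j\le N}\theta_j\,\cC\phi_j$.

\emph{Estimates.} Multiplication by $e^{\mu t}$ replaces $c$ by $c-\mu$ in
\eqref{modes}, so in this step we may take $\mu=0<c$. Given $\tau\in\RR$, let
$\pi^2j_0^2$ be a nearest point to $\tau$ among the numbers $\pi^2j^2$. Then
$|\tau-\pi^2j^2|\ge\frac{\pi^2}2|j^2-j_0^2|\ge(j-j_0)^2$, and therefore
\begin{equation}\label{sum}
 \sum_{j\ge0}\frac1{|i\tau-\nu_j|}\le K:=\frac1c+2\sum_{j\ge1}\frac1{j^2}
 \qquad\forall\tau\in\RR .
\end{equation}
Since $|\nu_j+\overline{\nu_k}|\ge|i\pi^2k^2-\nu_j|$, finite sums satisfy
\begin{equation}\label{bessel}
 \int_0^\infty\Big|\sum_ja_je^{\nu_jt}\Big|^2\dd t
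 \le\sum_{j,k}\frac{|a_j|^2+|a_k|^2}{2|\nu_j+\overline{\nu_k}|}
 \le K\sum_j|a_j|^2 .
\end{equation}
By duality, $\sum_j|\int_0^\infty e^{\nu_js}f(s)\dd s|^2\le K\|f\|_{L^2}^2$.
Take $f(s)=\eta(t-s)\mathbf 1_{[0,t]}(s)$, which depends continuously on $t$ in
$L^2$. It follows that $\theta\in C([0,\infty);\HH)$ and that $\theta$ obeys the
bound in \eqref{Nest}.

The part of $y_N$ due to $\theta(0)$ is bounded by \eqref{bessel}. The part due
to $\eta$ is a convolution with Fourier multiplier
$-i\sum_{j\le N}\phi_j(1)\,\cC\phi_j/(i\tau-\nu_j)$, which is bounded by
\eqref{sum}. Hence $\|y_N\|_\mu\le M(\|\theta(0)\|+\|\eta\|_\mu)$, uniformly in
$N$.

\emph{Identification.} Let $\Theta=\int_0^t\theta$, $E=\int_0^t\eta$ and
$b(x)=x^2/2$. For $j\ge1$ we have $b_j=\phi_j(1)/(\pi j)^2$, so the equation for
$\theta_j$ integrates to
\[
 i\pi^2j^2(\Theta_j-Eb_j)=\theta_j(t)-\theta_j(0)+c\,\Theta_j .
\]
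Thus $\Theta-Eb\in C([0,\infty);D(\AN))$. This gives the integrated boundary
conditions, and the integrated differential equation holds coefficientwise. So
$\theta$ is a solution. Expanding $\Theta-Eb$ in cosines, we get
\[
 \cC\Theta(t)=\lim_{N\to\infty}\int_0^t(y_N+D\eta)\dd s,\qquad
 D=\cC b-\sum_jb_j\,\cC\phi_j .
\]
Therefore $\cC\theta=y_\infty+D\eta$, where $y_\infty$ is a weak limit point of
$(y_N)$ in $L^2_{-\mu}$. This proves \eqref{Nest}.
\end{proof}

The ingredients of this lemma are known. The bound \eqref{sum} is a simpler form
of the estimate in \cite[Proposition~2.9]{ZW}, and \eqref{bessel} is an upper
bound of Ingham's type \cite{Ing}. For the bound on the state, compare
\cite[Proposition~6.2]{BMP}.

Next let $\Omega=\{(x,\xi)\mid0\le\xi\le x\le1\}$. For $\kappa\in C^1(\Omega)$
put
\begin{equation}\label{V}
 V=I-J,\qquad (Jf)(x)=\int_0^x\kappa(x,\xi)f(\xi)\dd\xi .
\end{equation}
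If $\kappa\in C^2(\Omega)$ and $f\in H^2$, then $Vf\in H^2$, and two
integrations by parts give
\begin{equation}\label{comm}
\begin{split}
 V(f'')-(Vf)''={}&2\Big[\frac{\mathrm d}{\mathrm dx}\kappa(x,x)\Big]f
 +\kappa(x,0)f'(0)-\kappa_\xi(x,0)f(0)\\
 &+\int_0^x(\kappa_{xx}-\kappa_{\xi\xi})(x,\xi)f(\xi)\dd\xi .
\end{split}
\end{equation}

\begin{lemma}\label{volterra}
The operator $V$ is an automorphism of $\HH$ and of $H^1$, and $V^{\pm1}-I$ are
bounded from $C[0,1]$ to $C^1[0,1]$. If moreover
\begin{equation}\label{H2}
 Vf\in H^2\quad\text{and}\quad\|V(f'')-(Vf)''\|\le M\|f\|_{C^1}
 \qquad\forall f\in H^2,
\end{equation}
then $V$ is an automorphism of $H^2$.
\end{lemma}

\begin{proof}
The Neumann series for $V^{-1}$ converges on $\HH$ and on $C[0,1]$, and $J$ maps
these spaces boundedly into $H^1$ and $C^1[0,1]$, respectively. The first claims
follow from $V^{-1}=I+JV^{-1}$. Under \eqref{H2}, $(Jf)''$ equals $J(f'')$ plus
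a term of norm at most $M\|f\|_{C^1}$. Both $J:\HH\to\HH$ and the embedding
$H^2\subset C^1[0,1]$ are compact, so $J$ is compact on $H^2$. As $V$ is
injective, the Fredholm alternative applies.
\end{proof}

\section{Properties of the output to be controlled}

The next proposition is the only place where admissibility is used.

\begin{proposition}\label{output}
The operator $A$ generates a group on $\HH$. Under \eqref{adm}, there are a
bounded functional $C_0$ on $H^1$ and numbers $D_1,D_2$ such that
\begin{equation}\label{decomp}
 C_ef=C_0f+D_1\Gamma f+D_2f'(1)\qquad\forall f\in H^2 .
\end{equation}
Moreover, $\sup_j|C_eV^{-1}\phi_j|<\infty$ for every operator \eqref{V} that
satisfies \eqref{H2}.
\end{proposition}

\begin{proof}
Define
\[
 (Uf)(x)=f(x)-iq\int_0^x(1-\xi^2)f(\xi)\dd\xi .
\]
By \eqref{comm} and Lemma~\ref{volterra}, $U$ is an automorphism of $\HH$, $H^1$
and $H^2$. Since $\Gamma Uf=f'(0)$ and $(Uf)'(1)=f'(1)$, it maps $D(\AN)$ onto
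$D(A)$. By \eqref{comm},
\begin{equation}\label{similar}
 (AU-U\AN)f=4qxf-2q\int_0^xf(\xi)\dd\xi\qquad\forall f\in D(\AN).
\end{equation}
So $U^{-1}AU$ is a bounded perturbation of $\AN$, and $A$ generates a group.

For $f\in D(A^2)$ and $\tau\in\RR$, apply the inequality
$|\psi(0)|\le\|\psi\|_{L^2(0,1)}+\|\dot\psi\|_{L^2(0,1)}$ to
$\psi(t)=e^{-i\tau t}C_e\TT_tf$. By \eqref{adm} and density,
\begin{equation}\label{test}
 |C_ef|\le M\big(\|f\|+\|(A-i\tau)f\|\big)\qquad
 \forall f\in D(A),\ \tau\in\RR .
\end{equation}
Take $f=U\phi_j$ and $\tau=\pi^2j^2$. Then \eqref{similar} gives
\begin{equation}\label{Ucos}
 \sup_j|C_eU\phi_j|<\infty .
\end{equation}
For $f\in D(\AN)$ it follows, by the Cauchy--Schwarz inequality, that
\[
 |C_eUf|\le M\sum_j|f_j|\le M\Big(\sum_j(1+\pi^2j^2)|f_j|^2\Big)^{1/2}
 =M\|f\|_{H^1}.
\]
Hence the restriction of $C_e$ to $D(A)$ extends to a bounded functional $C_0$
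on $H^1$. On $H^2$, the difference $C_e-C_0$ vanishes whenever
$\Gamma f=f'(1)=0$, which proves \eqref{decomp}.

In particular $|C_ef|\le M\|f\|_{C^1}$ on $H^2$. The $\phi_j$ are uniformly
bounded, so by Lemma~\ref{volterra} the functions $V^{-1}\phi_j-U\phi_j\in H^2$
are bounded in $C^1[0,1]$. The last claim now follows from \eqref{Ucos}.
\end{proof}

\begin{remark}
Inequality \eqref{test} is a standard consequence of admissibility, cf.\
\cite[Theorem~4.3.7]{TW}. Absorbing a Robin condition into a Volterra operator
is a familiar step in backstepping \cite{SK}. Exact similarities between Robin
operators and normal operators are constructed in \cite{KSZ} from the
eigenfunctions. We need similarity only up to a bounded term, and this is why a
polynomial kernel suffices.
\end{remark}

\section{State feedback regulation}

For $c>0$, the backstepping kernel $k^c$ is defined by
\begin{equation}\label{kernel}
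\left\{\begin{array}{l}
 k^c_{xx}-k^c_{\xi\xi}=i(h(\xi)+c)k^c\quad\text{in }\Omega,\qquad
 k^c_\xi(x,0)+iqk^c(x,0)=0,\\[1mm]
 k^c(x,x)=-iq-\frac i2\int_0^x(h(\xi)+c)\dd\xi .
\end{array}\right.
\end{equation}
Since $h$ is only continuous, $k^c$ need not be $C^2$, and we read the
differential equation in the sense of distributions. Fix $c_s>0$, write
$k=k^{c_s}$, and put
\[
 (\cF f)(x)=f(x)-\int_0^xk(x,\xi)f(\xi)\dd\xi,\qquad
 Ff=k(1,1)f(1)+\int_0^1k_x(1,\xi)f(\xi)\dd\xi .
\]
The following lemma is the usual backstepping calculation \cite{SK}. We include
it so as to cover continuous $h$.

\begin{lemma}\label{back}
Problem \eqref{kernel} has a unique solution in $C^1(\Omega)$. The operator
$\cF$ satisfies \eqref{H2}, and for $f\in H^2$,
\begin{equation}\label{Fid}
\begin{gathered}
 \cF Lf=-i(\cF f)''-c_s\cF f-ik(\cdot,0)\Gamma f,\\
 (\cF f)'(0)=\Gamma f,\qquad(\cF f)'(1)=f'(1)-Ff .
\end{gathered}
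\end{equation}
\end{lemma}

\begin{proof}
With $a=i(h+c)$ and $G(s,\tau)=k^c(s+\tau,s-\tau)$, where
$0\le\tau\le s\le1-\tau$, problem \eqref{kernel} is equivalent to
\begin{align*}
 G_s(s,\tau)&=-\tfrac12a(s)+\int_0^\tau a(s-\rho)G(s,\rho)\dd\rho,\\
 G(s,\tau)&=-iq+2\int_0^\tau(G_s+iqG)(\sigma,\sigma)\dd\sigma
 +\int_\tau^sG_s(\sigma,\tau)\dd\sigma .
\end{align*}
Inserting the first line into the second gives an equation $G=G_0+\mathcal KG$
with $|\mathcal KG(s,\tau)|\le M\int_0^s\max_\rho|G(\sigma,\rho)|\dd\sigma$. The
Neumann series yields a unique continuous solution. The two formulas show that
it is $C^1$, that it depends continuously in $C^1$ on $h\in C[0,1]$, and that it
is $C^2$ if $h\in C^1[0,1]$.

For $h\in C^1[0,1]$, \eqref{comm} and \eqref{kernel} give
\[
 \cF(f'')-(\cF f)''=-i\cF[(h+c_s)f]+k(\cdot,0)\Gamma f .
\]
For continuous $h$, approximate $h$ uniformly by $C^1$ functions. Then $\cF f$
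and all terms other than $(\cF f)''$ converge in $\HH$, so $\cF f\in H^2$ and the
identity persists. It implies \eqref{H2} and the first line of \eqref{Fid}. The
second line follows by differentiating $\cF f$ once.
\end{proof}

The \emph{regulator equations} for $m\in H^2(0,1;\CC^{n_w})$ are
\begin{equation}\label{reg}
\left\{\begin{array}{l}
 i(m'')^\top+m^\top(S+c_sI)=(\cF g)\,p_1^\top-ik(\cdot,0)\,p_2^\top,\\[1mm]
 m'(0)=p_2,\qquad C_e\cF^{-1}m^\top=p_r^\top .
\end{array}\right.
\end{equation}

\begin{remark}\label{misprints}
Multiply \eqref{reg} by an eigenvector of $S$ with eigenvalue $\lambda$. The
first two conditions determine the resulting scalar function up to a multiple of
$\cosh(\sqrt{i(\lambda+c_s)}\,x)$. Hence \eqref{reg} is uniquely solvable if and
only if
\begin{equation}\label{nonres}
 C_e\cF^{-1}\big[\cosh\big(\sqrt{i(\lambda+c_s)}\,\cdot\big)\big]\ne0
 \qquad\forall\lambda\in\sigma(S).
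\end{equation}
In \cite{ZW} this condition is printed with $-i$ under the root. Also, the
factor $i$ in front of $k(\cdot,0)$, which \eqref{Fid} requires, is missing from
the regulator equations there. Below we use only the existence of $m$, which is
among the hypotheses of \cite[Theorems~4.7 and~6.1]{ZW}.
\end{remark}

We allow an additive error $\eta$ in the state feedback, so that the result can
be reused for output feedback.

\begin{theorem}\label{state}
Let $m$ solve \eqref{reg}, and let $0<\mu<c_s$ and $\eta\in L^2_{-\mu}$. For
every initial state, the system \eqref{plant}, \eqref{exo} with
\begin{equation}\label{sfb}
 u=Fz+m'(1)^\top w+\eta
\end{equation}
has a unique solution. The function $v=\cF z-m^\top w$ satisfies
$e_y=C_e\cF^{-1}v$ and
\[
 \sup_{t\ge0}e^{\mu t}\|v(t)\|+\|e_y\|_\mu
 \le M\big(\|v(0)\|+\|\eta\|_\mu\big).
\]
\end{theorem}

\begin{proof}
By \eqref{Fid}, the plant with the feedback \eqref{sfb} is equivalent to the
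following system for $\zeta=\cF z$:
\begin{gather*}
 \zeta_t=-i\zeta_{xx}-c_s\zeta+\big[(\cF g)p_1^\top-ik(\cdot,0)p_2^\top\big]w,\\
 \zeta_x(0,t)=p_2^\top w,\qquad\zeta_x(1,t)=m'(1)^\top w+\eta .
\end{gather*}
By \eqref{reg}, $m^\top w$ solves this system with $\eta=0$, and
$C_e\cF^{-1}m^\top w=r$. So the system is equivalent to \eqref{N} for
$\theta=v$, with $c=c_s$, and $e_y=C_e\cF^{-1}v$. By Proposition~\ref{output},
we may apply Lemma~\ref{neumann} with $\cC=C_e\cF^{-1}$.
\end{proof}

\section{Observer design}

Fix $c_o>0$, put $p(x,\xi)=k^{c_o}(\xi,x)$ for $x\le\xi$, and define
\[
 (\cF_of)(x)=f(x)-\int_x^1p(x,\xi)f(\xi)\dd\xi .
\]
The reflection $x\mapsto1-x$ brings $\cF_o$ to the form \eqref{V}. Thus
\eqref{comm} and \eqref{kernel} give, for $f\in H^2$,
\[
 (\cF_of)''-\cF_o(f'')=-i(h+c_o)\cF_of+p(\cdot,1)f'(1)-p_\xi(\cdot,1)f(1).
\]
As in Lemma~\ref{back}, this holds first for $h\in C^1[0,1]$ and then, by
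approximation, for continuous $h$. By Lemma~\ref{volterra}, $\cF_o$ is an
automorphism of $\HH$ and of $H^2$. The last identity and one differentiation of
$\cF_of$ yield
\begin{equation}\label{Foid}
\begin{gathered}
 L\cF_of=\cF_o(-if''-c_of)-ip(\cdot,1)f'(1)+ip_\xi(\cdot,1)f(1),\\
 \Gamma\cF_of=f'(0),\quad(\cF_of)(1)=f(1),\quad
 (\cF_of)'(1)=f'(1)+p(1,1)f(1).
\end{gathered}
\end{equation}

Let $n\in H^2(0,1;\CC^{n_d})$ be the solution of
\begin{equation}\label{neq}
 i(n'')^\top+n^\top(S_d+c_oI)=(\cF_o^{-1}g)\,q_{d_1}^\top,\qquad
 n'(0)=q_{d_2},\quad n'(1)=0 .
\end{equation}
It exists and is unique. Indeed, after subtracting a polynomial with these
boundary values and diagonalizing $S_d$, we only have to invert
$\lambda+c_o-\AN$ for $\lambda\in\sigma(S_d)\subset i\RR$, and $\AN$ is
skew-adjoint.

Given $l_r\in\CC^{n_r}$ and $l_d\in\CC^{n_d}$, set
\[
 l=\cF_o(n^\top l_d)-ip_\xi(\cdot,1),\qquad l_0=p(1,1).
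\]
The observer of \cite{ZW}, with $\widehat w=(\widehat w_d,\widehat w_r)$, is
\begin{equation}\label{obs}
\left\{\begin{array}{l}
 \dot{\widehat w}_r=S_r\widehat w_r+l_r(q_r^\top\widehat w_r-r),\qquad
 \dot{\widehat w}_d=S_d\widehat w_d+l_d(\widehat z(1,t)-y_m),\\[1mm]
 \widehat z_t=L\widehat z+g\,q_{d_1}^\top\widehat w_d
 +l\,(\widehat z(1,t)-y_m),\\[1mm]
 \Gamma\widehat z=q_{d_2}^\top\widehat w_d,\qquad
 \widehat z_x(1,t)=u+l_0(\widehat z(1,t)-y_m).
\end{array}\right.
\end{equation}
Introduce the \emph{observer matrices}
\[
 R_r=S_r+l_rq_r^\top,\qquad R_d=S_d+l_d\,n(1)^\top .
\]
The errors $\widetilde z=\widehat z-z$ and $\widetilde w=\widehat w-w$ obey
\begin{equation}\label{err}
\left\{\begin{array}{l}
 \dot{\widetilde w}_r=R_r\widetilde w_r,\qquad
 \dot{\widetilde w}_d=S_d\widetilde w_d+l_d\widetilde z(1,t),\\[1mm]
 \widetilde z_t=L\widetilde z+g\,q_{d_1}^\top\widetilde w_d
 +l\,\widetilde z(1,t),\\[1mm]
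 \Gamma\widetilde z=q_{d_2}^\top\widetilde w_d,\qquad
 \widetilde z_x(1,t)=l_0\widetilde z(1,t).
\end{array}\right.
\end{equation}

\begin{theorem}\label{observer}
Suppose that $R_r$ and $R_d$ are Hurwitz, and let
\[
 0<\mu<\mu_o:=\min\big(\{c_o\}\cup
 \{-\operatorname{Re}\lambda\mid\lambda\in\sigma(R_r)\cup\sigma(R_d)\}\big).
\]
For every initial state, \eqref{err} has a unique solution
$\widetilde X=(\widetilde z,\widetilde w)$, and
\[
 \sup_{t\ge0}e^{\mu t}\|\widetilde X(t)\|+\|\widetilde X\|_\mu
 +\|\widetilde z(1,\cdot)\|_\mu\le M\|\widetilde X(0)\| .
\]
\end{theorem}

\begin{proof}
Put $e=\cF_o^{-1}\widetilde z$, so that $e(1,t)=\widetilde z(1,t)$. By
\eqref{Foid} and the choice of $l$ and $l_0$, the last two lines of \eqref{err}
are equivalent to
\begin{gather*}
 e_t=-ie_{xx}-c_oe+(\cF_o^{-1}g)\,q_{d_1}^\top\widetilde w_d+n^\top l_d\,e(1,t),\\
 e_x(0,t)=q_{d_2}^\top\widetilde w_d,\qquad e_x(1,t)=0 .
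\end{gather*}
Now put $\varepsilon=e-n^\top\widetilde w_d$. By \eqref{neq}, the system
\eqref{err} is equivalent to the cascade
\begin{gather*}
 \varepsilon_t=-i\varepsilon_{xx}-c_o\varepsilon,\qquad
 \varepsilon_x(0,t)=\varepsilon_x(1,t)=0,\\
 \dot{\widetilde w}_r=R_r\widetilde w_r,\qquad
 \dot{\widetilde w}_d=R_d\widetilde w_d+l_d\,\varepsilon(1,t).
\end{gather*}
Choose $\mu'\in(\mu,\mu_o)$. Lemma~\ref{neumann}, with $\eta=0$ and
$\cC f=f(1)$, gives a unique $\varepsilon$, and
\[
 \sup_{t\ge0}e^{\mu't}\|\varepsilon(t)\|+\|\varepsilon(1,\cdot)\|_{\mu'}
 \le M\|\varepsilon(0)\| .
\]
Variation of constants then determines $\widetilde w$. Since
$t\mapsto e^{R_dt}l_d$ lies in $L^2_{-\mu'}$, the Cauchy--Schwarz inequality
gives $\|\widetilde w(t)\|\le Me^{-\mu't}\|\widetilde X(0)\|$. The estimate
follows from $\mu<\mu'$, because
$\widetilde z=\cF_o(\varepsilon+n^\top\widetilde w_d)$ and
$\widetilde z(1,t)=\varepsilon(1,t)+n(1)^\top\widetilde w_d$.
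\end{proof}

\section{Output feedback regulation}

The controller consists of the observer \eqref{obs} and the law
\begin{equation}\label{ofb}
 u=F\widehat z+m'(1)^\top\widehat w .
\end{equation}
The \emph{closed-loop system} is \eqref{plant}, \eqref{exo}, \eqref{obs}, with
\eqref{ofb} substituted for $u$ and $z(1,t)$ for $y_m$. Its state
$X=(z,w,\widehat z,\widehat w)$ lies in $\mathcal X=(\HH\times\CC^{n_w})^2$. We
can now prove the theorem of Zhou and Weiss.

\begin{theorem}\label{main}
Let the standing assumptions of Sect.~1 hold and let $c_s,c_o>0$. Suppose that
$m$ solves \eqref{reg} (such an $m$ exists under \eqref{nonres}) and that $R_r$
and $R_d$ are Hurwitz. Let $0<\mu<\min\{c_s,\mu_o\}$.

Then for every $X(0)\in\mathcal X$ the closed-loop system has a unique solution
$X\in C([0,\infty);\mathcal X)$. For all $t\ge0$,
\[
 \|X(t)\|\le M\|X(0)\|,\qquad
 \|(\widehat z-z,\widehat w-w)(t)\|
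 \le Me^{-\mu t}\|(\widehat z-z,\widehat w-w)(0)\| .
\]
The tracking error $e_y=y-r$ belongs to $L^2_{-\mu}$, with
$\|e_y\|_\mu\le M\|X(0)\|$. If $C_e$ is bounded on $\HH$, then also
$|e_y(t)|\le Me^{-\mu t}\|X(0)\|$ for all $t\ge0$.
\end{theorem}

\begin{proof}
In the variables $(z,w,\widetilde z,\widetilde w)$, the closed-loop system
consists of \eqref{err} and of \eqref{plant}, \eqref{exo}, \eqref{sfb} with
\[
 \eta(t)=k(1,1)\widetilde z(1,t)+\int_0^1k_x(1,\xi)\widetilde z(\xi,t)\dd\xi
 +m'(1)^\top\widetilde w(t).
\]
Theorem~\ref{observer} gives a unique $(\widetilde z,\widetilde w)$, its
exponential decay, and $\|\eta\|_\mu\le M\|X(0)\|$. Theorem~\ref{state} then
gives a unique $(z,w)$, the bound on $\|e_y\|_\mu$, and
$\|v(t)\|\le Me^{-\mu t}\|X(0)\|$. The bound on $X$ follows because
$z=\cF^{-1}(v+m^\top w)$ and $e^{St}$ is bounded. If $C_e$ is bounded on $\HH$,
then $|e_y(t)|=|C_e\cF^{-1}v(t)|\le M\|v(t)\|$.
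\end{proof}

The proof of regulation is now complete. It remains to compare our definition
\eqref{outdef} of the output with that of \cite{ZW}, which uses the extension
\[
 C_{e\Lambda}f=\lim_{\lambda\to+\infty}C_e\lambda(\lambda I-A)^{-1}f,
\]
defined for those $f$ for which the limit exists. The two are related by the
usual formula for regular systems \cite{We}, which here can be checked directly.

\begin{proposition}\label{Lambda}
Let $D_1,D_2$ be as in any decomposition \eqref{decomp}. For every solution in
Theorem~\ref{main} and almost every $t$, $C_{e\Lambda}z(t)$ exists and
\[
 y(t)=C_{e\Lambda}z(t)+D_1d_2(t)+D_2u(t).
\]
\end{proposition}

\begin{proof}
The functional $F\cF^{-1}$ is bounded on $C[0,1]$, so
$F\cF^{-1}v\in L^2_{-\mu}$ by Lemma~\ref{neumann}. Hence $u$, like $y$, lies in
$L^2+L^\infty$. Fix a Lebesgue point $t$ of both, and write
$f^\lambda=\lambda\int_0^\infty e^{-\lambda s}f(t+s)\dd s$. Taking Laplace
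transforms in the integrated form of \eqref{plant}, we find that
$z^\lambda\in H^2$, that $C_ez^\lambda=y^\lambda$, and that
$\rho=z^\lambda-\lambda(\lambda I-A)^{-1}z(t)$ satisfies
\[
 \lambda\rho+i\rho''=hz^\lambda+g\,d_1^\lambda,\qquad
 \Gamma\rho=d_2^\lambda,\qquad\rho'(1)=u^\lambda .
\]
The right-hand sides stay bounded as $\lambda\to\infty$. Multiplying by
$\overline\rho$ and integrating by parts, we get
\[
 Q:=\lambda\|\rho\|^2+\|\rho'\|^2\le M\big(\|\rho\|_\infty+\|\rho\|_\infty^2\big).
\]
For $\lambda\ge1$ we also have
$\|\rho\|_\infty^2\le\|\rho\|^2+2\|\rho\|\|\rho'\|\le2\lambda^{-1/2}Q$.
Therefore $Q\to0$, and so $C_0\rho\to0$. By \eqref{decomp},
\[
 y^\lambda-C_e\lambda(\lambda I-A)^{-1}z(t)=C_e\rho\longrightarrow
 D_1d_2(t)+D_2u(t).
\]
Since $y^\lambda\to y(t)$, the claim follows.
\end{proof}

\begin{remark}\label{feed}
If $C_e$ is bounded on $H^1$, for instance a point evaluation plus a distributed
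observation, we may take $D_1=D_2=0$. Then $e_y=C_{e\Lambda}z-r$, as written in
\cite[Theorem~6.1]{ZW}. In general that formula needs the two feedthrough terms.
For example, $C_ef=f'(1)$ vanishes on $D(A)$, so it is admissible and
$C_{e\Lambda}=0$, although $y=u$. Theorem~\ref{main} covers such outputs as
well.
\end{remark}

\end{document}
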